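# Polling Energy-Harvesting Edge Devices without Knowing Their Batteries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the edge-processing model of Fox, De Pellegrini and Altman, a server polls devices at random. Each device may also refresh its data locally, spending harvested energy and risking a depletion penalty. The polling probabilities are learned by an alternating procedure, APPI, with no global guarantee. This work asks how much the server needs to know about the batteries. The benchmark is a controller that observes and commands the whole system. Utilities are nonnegative and devices respond optimally.

With zero offloading delay, a polling vector computed from the utilities alone earns $5/8$ of the benchmark's net reward, for arbitrary energy processes whose past the devices observe. If energy is i.i.d. over time and batteries start full, a vector computed from the utilities and discount factors earns $1-1/e$. No choice of polling probabilities has a better worst case.

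For energy i.i.d. over time, every stationary point of the polling problem, hence every fixed point of APPI with exact steps, earns $1/3$. The constant becomes $2/5$ if batteries start full and no polling probability exceeds $3/4$. Both constants are tight for stationary points. A positive delay costs an additive term that does not grow with the number of devices.

## KEYWORDS

AoI, Energy Harvesting, Offloading, Polling, Approximation Guarantees

## 1 INTRODUCTION

A device that runs inference on sensed data has two ways to keep its result fresh. It can process a new batch with harvested energy, or it can hand the batch to an edge server. Fox, De Pellegrini and Altman [1] model this choice through the Age of Information (AoI). A batch has a random energy cost, and a device is penalized when it overdraws its battery. The server polls device $k$ with a fixed probability $p_k$ in each slot, without seeing any device state.

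The best polling vector depends on every battery size, harvesting law and cost law. It is therefore learned in [1] by Alternating Polling and Policy Improvement (APPI). Only local convergence is claimed there, under a conjectured concavity property.

This work asks whether the server needs to learn those quantities at all. The yardstick is $\mathrm{OPT}$, the reward of a controller that sees every state and takes every decision. There are two obstacles to earning a constant fraction of it. First, the controller can save its polls for moments when a battery is low. Second, the reward is a utility minus a penalty, and the two may nearly cancel. Recovering a fraction of the controller's utility is then useless unless the penalty shrinks by the same factor.

*Main contribution.* A concave program that contains no energy parameter gives a polling vector with a better worst case than APPI. Table 1 lists the guarantees. "Memoryless" means i.i.d. over time, as in [1], and "general" energy is arbitrary but has an observable past. The main tool is a rule by which a device copies a prescribed fraction of the controller's local updates, using them when its data are oldest.

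**Table 1: Guaranteed fraction of OPT, for zero delay, nonnegative utilities and optimally responding devices.**

| Polling vector | Assumptions | Fraction | Upper limit |
|---|---|---|---|
| From utilities (Thm. 1) | general energy | $5/8$ | $1-1/e$ |
| From utilities and discounts (Thm. 3) | memoryless, full initial batteries | $1-1/e$ | $1-1/e$ |
| Any stationary point (Thm. 2) | memoryless | $1/3$ | $1/3$ |
| Any stationary point with all $p_k\le 3/4$ (Thm. 3) | memoryless, full initial batteries | $2/5$ | $2/5$ |

Sec. 2 reviews earlier work and Sec. 3 fixes the model. The copying rule is built in Sec. 4, then applied to oblivious polling in Sec. 5 and to APPI in Sec. 6. Sec. 7 sharpens the constants and Sec. 8 gives the worst-case instances.

## 2 RELATED WORKS

Stationary randomized scheduling is within a factor 2 of optimal for linear age in broadcast networks [2]. Related bounds cover transmission costs [3] and collaborative perception [4]. These schedules are tuned to the system's statistics, and the sources do not manage batteries of their own.

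Without local processing, the constant $1-1/e$ is the classical correlation gap of coverage functions [5]. It also appears in recharging bandits [6]. What is new here is that it survives the penalties, the battery dynamics and the server's ignorance of both.

For a submodular utility $f$ minus a cost $c$, the standard guarantee has the form $(1-1/e)f(\mathrm{opt})-c(\mathrm{opt})$ [7, 8], which gives no fraction of the net reward. Equilibria and stationary points of monotone submodular objectives are $1/2$-optimal [9, 10]. Theorem 4 shows that this bound fails for the polling problem.

Several ideas below are borrowed. Acting with a prescribed probability on the most favorable quantile comes from Alaei's magician problem [11]. Maximizing an auxiliary potential follows Filmus and Ward [12]. Summing per-device inequalities against a first-order condition is the local smoothness method [13], and (12) is the performance difference identity [14]. The waiting property in Lemma 3 is a counterpart, with polling, of the relation found in [15] between the full-battery threshold and the optimal cost.

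## 3 SYSTEM MODEL

At slot $t=0,1,\dots$ a device has age $x_t$ and battery level $b_t\in\{0,\dots,B\}$. Initially $x_0=1$, and $b_0$ has any law. The indicator $z_t$ marks a poll and $a_t$ marks a local update, with $a_tz_t=0$. Once these are fixed, the harvest $H_t$ and the cost $C_t$ are revealed. Both are nonnegative integers.

The age resets to 1 if $a_t+z_t=1$ and otherwise grows by one. With $[\cdot]_B$ denoting truncation to $[0,B]$, the battery and the reward are

$$b_{t+1}=[b_t+H_t-a_tC_t]_B,\qquad r_t=u(x_t+\delta z_t)-a_t\,d(C_t-b_t-H_t).\tag{1}$$

These are the dynamics of the Bellman equation in [1, Sec. 3.1], where a depleted battery restarts from zero. The integer $\delta\ge0$ is the offloading delay. The penalty $d$ is bounded, non-decreasing, and zero on $(-\infty,0]$. The utility $u$ is non-increasing and constant from age $M$ on. It is normalized by $u(M)=0$, since adding a nonnegative constant preserves all the guarantees.

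There are $N$ devices, each with its own parameters. The index $k$ is dropped when only one is discussed. Two energy models are used.

- **Memoryless energy.** The vector of all pairs $(H_t,C_t)$ is i.i.d. over time and independent of the initial batteries. Devices may be correlated with each other.
- **General energy.** These variables have any exogenous joint law.

Decisions may use the initial batteries and the past energy variables of all devices. In the memoryless case this information does not increase a device's optimal reward.

### 3.1 Discounted model and benchmark

For $\gamma\in(0,1)$ write $\langle Y\rangle=(1-\gamma)\,\mathbb E\sum_t\gamma^tY_t$. The unnormalized rewards of [1] are recovered by rescaling $u$ and $d$.

Let $R(p)$ be the supremum of $\langle r\rangle$ over device policies when the polls are i.i.d. Bernoulli($p$), independent of the energy. The polling problem of [1] is to maximize

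$$\mathcal R(\mathbf p)=\sum_kR_k(p_k)\quad\text{over}\quad\mathcal P=\Big\{\mathbf p\ge0:\sum_kp_k\le1\Big\}.$$

A *reference run* is any non-anticipating, possibly randomized, control of all polls and local updates. Its variables are starred. A device earns $J^*=\langle r^*\rangle$ in it and is polled at frequency $p^*=\langle z^*\rangle$. Define

$$\mathrm{OPT}=\sup\Big\{\sum_kJ_k^*:\ \sum_kp_k^*\le1\Big\}.$$

Always $\mathrm{OPT}\ge\max\mathcal R$. With a common discount factor, $\mathrm{OPT}$ also dominates every centralized controller that polls at most one device per slot.

The delay enters the results only through

$$\ell=\max_{k,x}\big(u_k(x)-u_k(x+\delta_k)\big).$$

Thus $\ell=0$ without delay, and $\ell=1$ for the choice $u(x)=(M-x)_+$, $\delta=1$ of [1].

### 3.2 Step decomposition

Write $u(x)=\sum_D\nu_D\mathbb 1\{x\le D\}$, where $\nu_D=u(D)-u(D+1)\ge0$. Throughout,

$$q=1-p,\qquad\rho=\gamma q,\qquad L_D(s)=1+s+\dots+s^{D-1}.$$

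A device that never processes locally earns $\sum_D\nu_D(1-\rho^D)$ when $\delta=0$. The *window* of a slot $t\ge D$ is $\{t-D,\dots,t-1\}$.

In a reference run, let $\xi_t$ be the age that the local updates alone would produce, and let $K^*$ be the discounted penalty. Put $F_D=\langle\mathbb 1\{x^*\le D\}\rangle$ and $f_D=\langle\mathbb 1\{\xi\le D\}\rangle$. A poll keeps the age at most $D$ only during the next $D$ slots. Hence, for $\delta=0$,

$$J^*=\sum_D\nu_DF_D-K^*,\qquad F_D\le\min\{1,\ f_D+\gamma L_D(\gamma)p^*\},\tag{2}$$

where $\gamma L_D(\gamma)\le D$.

Age $j+1$ is always preceded by age $j$. The discounted age laws $\langle\mathbb 1\{\xi=j\}\rangle$ and $\langle\mathbb 1\{x^*=j\}\rangle$ are therefore non-increasing in $j$.

## 4 THINNING A REFERENCE RUN

A device can simulate a reference run and perform some of its local updates. The next lemma chooses them in a way that serves all window lengths at once.

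**LEMMA 1.** *Fix a reference run, $\theta\in(0,1]$, and an independent i.i.d. Bernoulli($s$) stream of polls $z'_t$. There is a causal rule that selects reference updates, only in slots with $z'_t=0$, with the following properties conditionally on the reference run and the energy process.*

*i. Each local update of the reference is selected with probability $\min\{\theta,1-s\}$.*

*ii. For $t\ge D$, the window of $t$ contains neither a stream poll nor a selected update with probability*

$$\Big((1-s)^D-\theta\sum_{j=1}^Da^*_{t-j}(1-s)^{j-1}\Big)_+.\tag{3}$$

*A device that performs exactly the selected updates pays a discounted penalty of at most $\theta K^*$.*

PROOF. Work under the stated conditioning. Let $\eta_t$ be the age produced by the stream polls and the selected updates. Inductively, its law depends only on $a_0^*,\dots,a_{t-1}^*$, so the device can compute that law. If $a_t^*=1$, select the update on the part of $\{z'_t=0\}$ of probability $\min\{\theta,1-s\}$ where $\eta_t$ is largest, breaking ties at random. This gives i.

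Fix $t_0$, and let $A_t$ be the event that slots $t_0,\dots,t-1$ contain no stream poll and no selected update. Then $A_t=\{\eta_t>t-t_0\}$ is an upper level set of $\eta_t$. The selection event therefore either contains $A_t\cap\{z'_t=0\}$ or is contained in it, and

$$\mathbb P(A_{t+1})=\big((1-s)\,\mathbb P(A_t)-\theta a_t^*\big)_+.$$

Iterating from $\mathbb P(A_{t_0})=1$ gives (3).

Finally, $a_t\le a_t^*$ and (1) imply $b_t\ge b_t^*$ for all $t$. Each selected update thus has a penalty no larger than in the reference run, and i gives the last claim. □

Define

$$S_\theta(y)=\int_0^1\big(e^{-y}-\theta e^{-ys}\big)_+\,ds.$$

**COROLLARY 1.** *Let $\delta=0$. For general energy, every reference run, every $p$ and every $\theta\in(0,1]$,*

$$R(p)\ge\sum_D\nu_D\big[1-(1-f_D)q^D-f_DS_\theta(pD)\big]-\theta K^*.\tag{4}$$

PROOF. Apply Lemma 1 with the actual polls as the stream. If $\xi_t>D$, the conditional probability of $x_t>D$ is $q^D$. If $\xi_t=j\le D$, that probability is zero for $t<D$, and otherwise it is at most

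$$q^{j-1}(q^{D-j+1}-\theta)_+\le\big(e^{-pD}-\theta e^{-p(j-1)}\big)_+.$$

The right side is non-decreasing in $j$, so its average over $j=1,\dots,D$ is at most $S_\theta(pD)$. The discounted law of $\xi$ is non-increasing, so Chebyshev's sum inequality gives (4). □

By (2),

$$F_D-1+(1-f_D)q^D\le q^D(F_D-f_D)\le q^D\min\{1,\gamma L_D(\gamma)p^*\}.\tag{5}$$

Since $S_1=0$, the case $\theta=1$ of (4) yields

$$J^*\le R(p)+\sum_D\nu_Dq^D\min\{1,Dp^*\}.\tag{6}$$

## 5 OBLIVIOUS POLLING

**Algorithm 1: Oblivious polling**

**Require:** continuous non-increasing functions $w_k:[0,1]\to[0,\infty)$

1. The server picks $\hat{\mathbf p}\in\mathcal P$ maximizing $\sum_k\int_0^{p_k}w_k(s)\,ds$.
2. Device $k$ uses an optimal policy for $\hat p_k$.

The first step is a separable concave program. Its solution satisfies

$$\sum_kw_k(\hat p_k)(p_k^*-\hat p_k)\le0\qquad\text{for all }\mathbf p^*\in\mathcal P.\tag{7}$$

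Let $S=S_{5/8}$, and set

$$\omega(y)=\min\Big\{\frac58,\ \frac{3/8-S(y)}{y}\Big\},\qquad\omega(0)=\frac58.$$

Appendix A shows that $\omega$ is continuous, nonnegative and non-increasing, and that

$$ye^{-y}+(1-y)S(y)\le\tfrac38\qquad(y\ge0).\tag{8}$$

**THEOREM 1.** *Run Algorithm 1 with $w_k(p)=\sum_D\nu_{k,D}\,D\,\omega(pD)$, which depends only on $u_k$. For general energy and all batteries, penalties and discount factors,*

$$\mathcal R(\hat{\mathbf p})\ge\tfrac58\,\mathrm{OPT}-\ell.$$

PROOF. First let $\delta=0$, and put $\theta=5/8$. By (7), it suffices to prove for each device, each $p$ and each reference run that

$$\theta J^*\le R(p)+w(p)(p^*-p).\tag{9}$$

Fix $D$ and write $y=pD$, $\omega=\omega(y)$ and $f=f_D$. Since $0\le\omega\le\theta$, (2) gives $\theta F_D\le\theta-\omega+\omega(f+Dp^*)$. The penalty terms in $\theta J^*$ and in (4) are equal, and $q^D\le e^{-y}$. So (9) follows from

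$$\theta-\omega(1-f)+\omega y\le1-(1-f)e^{-y}-fS(y).$$

This inequality is affine in $f\in[0,1]$. At $f=1$ it reads $\omega y\le3/8-S(y)$, which holds by definition. At $f=0$ there are two cases.

- If $\omega=\theta$, then $y\le3/5$, and the inequality reads $\theta y\le1-e^{-y}$. This holds on $[0,1]$ by concavity.
- Otherwise $\omega y=3/8-S(y)$, and it reads $e^{-y}-S(y)\le\omega$. Multiplied by $y$, this is (8).

Introducing delays cannot increase $\mathrm{OPT}$, and it lowers $R_k(\hat p_k)$ by at most $\hat p_k\ell$. These losses sum to at most $\ell$. □

## 6 PERFORMANCE OF APPI

From now on energy is memoryless. An *optimal policy* is a deterministic stationary policy of the finite MDP, with ages truncated at $M$, that is greedy for the optimal value in every state. Let $R_\pi(p)$ be the reward of a fixed policy $\pi$.

Call $\mathbf p\in\mathcal P$ *stationary* if there are policies $\pi_k$, optimal for $p_k$, such that

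$$\sum_kR'_{\pi_k}(p_k)(p_k^*-p_k)\le0\qquad\text{for all }\mathbf p^*\in\mathcal P.\tag{10}$$

Every local maximizer of $\mathcal R$ is stationary, because $\sum_kR_{\pi_k}\le\mathcal R$ with equality at that point.

*Exact APPI* alternates between computing optimal policies and maximizing $\sum_kR_{\pi_k}$ over $\mathcal P$. Its fixed points are stationary. The successive maxima are non-decreasing and take finitely many values, so all its iterates are stationary after finitely many steps.

*Remark.* The concavity of $R_\pi$ conjectured in [1] for $\delta>0$ is not used here, and it can fail. Take $u=\mathbb 1\{x=1\}$, $M=6$, $\delta=1$ and $d=0$. Processing at age 6 earns $q/L_6(\gamma q)$, whose second derivative at $p=0$ tends to $5/36$ as $\gamma\to1$.

### 6.1 The value of a poll

Fix $p$, let $\delta=0$, and write $R=R(p)$. Let $v(x,b)$ be the unnormalized optimal value before the poll is revealed. Value iteration shows that $v$ is non-increasing in $x$ and non-decreasing in $b$, as in [1, Lemma 1]. Define

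$$\begin{aligned}
\bar v(x,b)&=\gamma\,\mathbb E\,v(x,[b+H]_B),\\
\kappa(b)&=\bar v(1,b)-\mathbb E\big[\gamma v(1,[b+H-C]_B)-d(C-b-H)\big]\ge0,\\
\Delta(x,b)&=\min\{\bar v(1,b)-\bar v(x+1,b),\ \kappa(b)\}.
\end{aligned}$$

Here $\kappa$ is the full price of a local update and $\Delta$ is the gain from being polled. The Bellman equation is

$$v(x,b)=u(x)+\bar v(1,b)-q\Delta(x,b).\tag{11}$$

Suppose any policy is run under polling probability $p'$ and earns $J$. The conditional mean of $r_t+\gamma v(x_{t+1},b_{t+1})-v(x_t,b_t)$ is at most $(p'-p)\Delta(x_t,b_t)$. Telescoping gives

$$J-R\le(p'-p)\langle\Delta\rangle,\tag{12}$$

with equality for a policy $\pi$ that is optimal at $p$. Hence the *slope* $m=R'_\pi(p)$ equals $\langle\Delta\rangle$ along the run of $\pi$ at $p$. Put

$$\Phi_D(x)=\gamma\sum_{i=(D-x)_+}^{D-1}\rho^i,\qquad m_D=\gamma D\rho^{D-1}.$$

**LEMMA 2.** *For $\delta=0$, the slope of every optimal policy satisfies*

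*i. $m\le\sum_D\nu_Dm_D$;*

*ii. $R+(p^*-p)m\ge\frac12\sum_D\nu_Dq^D\min\{1,Dp^*\}$ for all $p^*\in(p,1]$.*

PROOF. i. A device of age $x+1$ can copy the actions of a device of age 1 with the same battery. Their ages agree after the first update, which comes no later than the first poll. Thus

$$v(1,b)-v(x+1,b)\le\sum_{i\ge0}\rho^i\big(u(1+i)-u(x+1+i)\big),\tag{13}$$

and so $\Delta(x,b)\le\sum_D\nu_D\Phi_D(x)$. Since $\langle\mathbb 1\{x\ge j\}\rangle\le\rho^{j-1}$, one has $\langle\Phi_D\rangle\le m_D$.

ii. Take the run of $\pi$ at $p$ as the reference, and let $\zeta=(p^*-p)/q$. Apply Lemma 1 with $s=\epsilon\zeta$ and $\theta=1-\epsilon$. Give the device both the reference polls and the stream polls, so that $p'=p+\epsilon(p^*-p)$. Call its reward $J_\epsilon$.

Up to any fixed time, this run agrees with the reference with probability tending to one as $\epsilon\to0$. So (12) gives

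$$J_\epsilon-(1-\epsilon)R\le\epsilon\big(R+(p^*-p)m\big)+o(\epsilon).$$

By the penalty bound of Lemma 1, the left side is at least

$$\sum_D\nu_D\big\langle\mathbb 1\{x\le D\}-(1-\epsilon)\mathbb 1\{x^*\le D\}\big\rangle.$$

Fix $D$. Let $E_t$ be the event that $t<D$ or that the window of $t$ contains a reference poll. By (3), given the reference, the bracketed term has mean at least $\epsilon\chi_t-O(\epsilon^2)$ uniformly in $t$, where

$$\chi_t=\begin{cases}1&\text{on }E_t,\\ \min\{1,\zeta(D-j+1)\}&\text{off }E_t,\text{ if }x_t^*=j\le D,\\ \zeta D&\text{if }x_t^*>D.\end{cases}$$

Let $\beta=\min\{1,\zeta D\}$. Put $\chi^0(j)=\beta(D-j+1)/D$ for $j\le D$, and $\chi^0(j)=\beta$ otherwise. Then $\chi_t\ge\chi^0(x_t^*)+(1-\beta)\mathbb 1_{E_t}$.

The discounted age law is non-increasing, so $\langle\chi^0\rangle\ge\beta/2$. Also $\mathbb P(E_t)\ge1-q^D$. Therefore

$$2\langle\chi\rangle\ge\beta+(1-\beta)(1-q^D)=1-q^D+q^D\beta\ge q^D(Dp+\beta)\ge q^D\min\{1,Dp^*\}.$$

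Dividing by $\epsilon$ and letting $\epsilon\to0$ proves ii. □

### 6.2 A global guarantee

**THEOREM 2.** *For memoryless energy and any initial batteries, every stationary $\mathbf p$ satisfies*

$$\mathcal R(\mathbf p)\ge\tfrac13\,\mathrm{OPT}-\ell.$$

PROOF. For $\delta=0$, every reference run satisfies

$$J^*\le3R+2m(p^*-p).\tag{14}$$

If $p^*>p$, this follows from (6) and Lemma 2.ii. If $p^*\le p$, let $G=\sum_D\nu_DDq^{D-1}$. Then $m\le G$ and $pG\le\sum_D\nu_D(1-q^D)\le R$. By (6),

$$J^*+2m(p-p^*)\le R+(2p-p^*)G\le3R.$$

For $\delta>0$, freeze $p$ and consider a delay-free device with utility $\tilde u(x)=qu(x)+pu(x+\delta)$. At $p$ it has the same Bellman equation, reward and optimal policies as the original device. Its slope exceeds the original slope $m$ by $\langle u(x)-u(x+\delta)\rangle\in[0,\ell]$. In the reference run it earns at least $J^*-p\ell$. Applying (14) to it gives

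$$J^*\le3R+2m(p^*-p)+(2p^*+p)\ell.$$

Summing over devices and using (10) yields $\mathrm{OPT}\le3\mathcal R(\mathbf p)+3\ell$. □

## 7 SHARPER CONSTANTS FOR MEMORYLESS ENERGY

With memoryless energy a device can postpone an update as well as skip it, and this improves both constants. Let $\epsilon_0=0$ if all batteries start full. Otherwise let

$$\epsilon_0=\sum_k(1-\gamma_k)\,u_k(1)\Big(M_k+\frac{B_k}{\mathbb P(H_k>0)}\Big).$$

If every device can harvest, $\epsilon_0$ vanishes as the discount factors tend to one. Put $c=1/(e-1)$.

**THEOREM 3.** *Let energy be memoryless.*

*i. Algorithm 1 with $w_k(p)=\sum_D\nu_{k,D}\min\{\gamma_kL_D(\gamma_k(1-p)),\ c/p\}$ gives*

$$\mathcal R(\hat{\mathbf p})\ge(1-1/e)\,\mathrm{OPT}-\ell-\epsilon_0.$$

*ii. Every stationary $\mathbf p$ with $\max_kp_k\le3/4$ satisfies*

$$\mathcal R(\mathbf p)\ge\tfrac25\,\mathrm{OPT}-\tfrac65\ell-\epsilon_0.$$

Fix a device with $\delta=0$ and $p<1$. Let $g=(1-\gamma)v(1,B)$ be its reward from a full battery. Split the utility at a level $h$ into $u^+=(u-h)_+$ and $u^-=\min\{u,h\}$, with step weights $\nu_D^+$ and $\nu_D^-$. Choose $h$ so that

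$$g=\sum_D\nu_D^+(1-\rho^D)+\sum_D\nu_D^-,\qquad\text{where }\sum_D\nu_D^-=h.\tag{15}$$

Such an $h$ exists. As $h$ goes from 0 to $u(1)$, the right side moves continuously from the reward of never processing to $u(1)$.

**LEMMA 3.** *In this setting let $\Lambda_D=\gamma L_D(\rho)$ and $\sigma_D=\gamma^{D-1}/L_D(\gamma)$.*

*i. Every optimal policy has slope $m\ge\frac12\sum_D\nu_D^+m_D$.*

*ii. Every reference run satisfies $J^*-R\le\sum_D(\nu_D^+E_D^++\nu_D^-E_D^-)$, where*

$$E_D^+=\rho^D-\Lambda_D(\sigma_D-p^*)_+,\qquad E_D^-=q^D\min\{1,\gamma L_D(\gamma)p^*\}.$$

PROOF. Let $T$ be the last age with $u(T)>h$, or 0 if there is none. Put $\Phi=\sum_D\nu_D^+\Phi_D$ and $\lambda=\sum_D\nu_D^+\Lambda_D$. Then $\Phi(0)=0$, $\Phi(x)<\lambda$ for $x<T$, and $\Phi(x)=\lambda$ for $x\ge T$. The definition of $\Phi_D$ and (15) give

$$\rho\Phi(x)-\Phi(x-1)=\gamma\big(u^+(x)-g+h\big).\tag{16}$$

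Monotonicity in the battery gives $\bar v(x,b)\ge\gamma v(x,b)$ and $(1-\gamma)\bar v(1,b)\le\gamma g$. With (11),

$$\Delta(x-1,b)\le\bar v(1,b)-\gamma v(x,b)\le\gamma\big(g-u(x)\big)+\rho\Delta(x,b).$$

Hence $\Psi(x)=\Delta(x,b)-\Phi(x)$ satisfies $\Psi(0)=0$ and $\rho\Psi(x)\ge\Psi(x-1)$ for $1\le x\le T$. Beyond $T$, $\Phi$ is constant and $\Delta$ is non-decreasing. So $\Psi$ is non-decreasing everywhere, and $\Delta\le\kappa$ gives

$$0\le\Delta(x,b)-\Phi(x)\le\kappa(b)-\lambda.\tag{17}$$

i. For $x<T$, (17) gives $\Delta<\kappa$, so an optimal policy waits. For $D\le T$, the discounted age law on $\{1,\dots,D\}$ is therefore proportional to $\rho^{j-1}$. Since $\Phi_D$ is maximal at all ages from $D$ on,

$$\langle\Phi_D\rangle\ge\sum_{j=1}^D\frac{\rho^{j-1}\Phi_D(j)}{L_D(\rho)}=\gamma\rho^{D-1}\sum_{j=1}^D\frac{L_j(\rho)}{L_D(\rho)}\ge\frac{m_D}2,$$

using $L_j/L_D\ge j/D$. The claim follows from $m=\langle\Delta\rangle\ge\langle\Phi\rangle$.

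ii. Consider a fictitious device, under independent Bernoulli($p$) polls, that performs every local update of the reference, even when polled. It pays exactly $K^*$.

The conditional mean of $r_t+\gamma v(x_{t+1},b_{t+1})-v(x_t,b_t)$ is at most zero when $a_t^*=0$. When $a_t^*=1$ it equals $q\Delta-\kappa$, which is at most $q\Phi-\lambda$ by (17). Telescoping gives

$$\langle u\rangle-K^*\le R+q\langle a^*\Phi\rangle-\lambda\langle a^*\rangle.$$

In this run $\Phi(x_{t+1}-1)=(1-a_t^*)(1-z_t)\Phi(x_t)$. Averaging (16) therefore gives $\langle u^+\rangle=g-h+q\langle a^*\Phi\rangle$. Also $\langle\mathbb 1\{x\le D\}\rangle=1-(1-f_D)q^D$. Substituting the resulting lower bound on $K^*$ into (2),

$$J^*-R\le\sum_D\nu_D^+\big[F_D-1+\rho^D-\Lambda_D\langle a^*\rangle\big]+\sum_D\nu_D^-\big[F_D-1+(1-f_D)q^D\big].$$

The second bracket is at most $E_D^-$ by (5). For the first, a union bound gives $F_D\le1-\gamma^D+\gamma L_D(\gamma)(\langle a^*\rangle+p^*)$. Since $F_D\le1$ and $\Lambda_D\le\gamma L_D(\gamma)$, it follows that

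$$F_D-1\le-\Lambda_D\big(\sigma_D-\langle a^*\rangle-p^*\big)_+.$$

So the first bracket is at most $E_D^+$. □

PROOF OF THEOREM 3. For $\delta=0$, Appendix B deduces from Lemma 3 that

$$J^*\le R+cg+w(p)(p^*-p),\tag{18}$$

$$J^*\le R+\tfrac32g+2m(p^*-p)\qquad\text{if }p\le\tfrac34.\tag{19}$$

Inequality (18) extends to $p=1$ by continuity.

With a full initial battery, $g=R$. Otherwise the device can wait until its battery is full, which takes mean time at most $B/\mathbb P(H>0)$. By (13), its age at that time costs at most $Mu(1)$ in value. Since $g\le u(1)$, this gives $\sum_k(g_k-R_k)\le\epsilon_0$.

Now sum (18) using (7), and sum (19) using (10). Note that $1/(1+c)=1-1/e$. Delays are handled as in Theorems 1 and 2, respectively. □

## 8 WORST-CASE INSTANCES

**THEOREM 4.** *For every $\varepsilon>0$, each statement below holds in some instance with independent devices, memoryless energy, zero delay and a common discount factor. The initial batteries may be arbitrary.*

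*i. Every polling vector has $\mathcal R(\mathbf p)\le(1-1/e+\varepsilon)\,\mathrm{OPT}$.*

*ii. Exact APPI has a fixed point with all $p_k\le\varepsilon$ and $\mathcal R(\mathbf p)\le(2/5+\varepsilon)\max\mathcal R$.*

*iii. $\mathcal R$ has a local maximizer with $\mathcal R(\mathbf p)\le(1/3+\varepsilon)\max\mathcal R$.*

PROOF. A *flat device* $(W,D,\kappa)$ has $u=W\mathbb 1\{x\le D\}$, $H\equiv1$, $C\equiv B+2$, and $d=\kappa$ on positive arguments. Every local update costs exactly $\kappa$, so the battery is irrelevant. Processing at age $T$ earns

$$\frac{WL_{\min\{T,D\}}(\rho)-\kappa q\rho^{T-1}}{L_T(\rho)}.$$

This increases up to $T=D$. From there on it is a linear fractional function of $\rho^T$, hence monotone. So the optimum is $T=\infty$ or $T=D$. As $\gamma\to1$, these two rewards converge in $C^1[0,1]$ to

$$W(1-q^D)\qquad\text{and}\qquad W-\kappa q^D/L_D(q).$$

For $q>0$, the second is larger exactly when $\kappa<WL_D(q)$.

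i. This is the classical example. Take $N$ flat devices $(1,N,N)$, for which never processing is optimal. Round-robin polling earns $N$. By concavity, a polling vector earns at most $N(1-\gamma^N(1-1/N)^N)$. Let $\gamma\to1$ and then $N\to\infty$.

Items ii and iii use $n$ *outsiders*. These are flat devices with $D\ge2$, $W=2/(D+1)$ and $\kappa=WD(1-1/n)$. Near $p=0$ they process at age $D$. From $D-L_D(q)=\sum_{j<D}(1-q^j)\ge(D-1)(1-q^D)/2$, the limiting reward of that policy satisfies

$$W-\kappa q^D/L_D(q)\le W/n+(1-1/n)p,\tag{20}$$

with equality at $p=0$. In the limit $\gamma\to1$, the unpolled outsiders earn $2/(D+1)$ in total. If they share all the polls equally, they earn at least $nW(1-(1-1/n)^D)$, which tends to $2D/(D+1)$ as $n\to\infty$.

ii. Let $q_0=1-1/n$. Add $n$ flat devices $(W',D,\kappa')$ with $W'=1/(Dq_0^{D-1})$ and $\kappa'=W'L_D(q_0)+n^{-2}$. Poll each of them with probability $1/n$, and do not poll the outsiders.

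The added devices then never process. That policy has a strictly concave reward, with slope $\gamma^D$ at $1/n$. By (20) and $C^1$ convergence, for $\gamma$ close to one this vector uniquely maximizes the reward of the current policies. It is thus a fixed point of exact APPI.

Let $\gamma\to1$ and then $n\to\infty$. The reward of this fixed point tends to $1+2/(D+1)$. If all polls go to the outsiders instead, the added devices process locally and earn $n(W'-\kappa'/D)\to(D-1)/(2D)$. As $D\to\infty$, the ratio is therefore at most $1/(2+1/2)$ in the limit.

iii. Fix $\mu\in(0,1/4)$. Appendix C builds a device $A$, with $\gamma=1-B^{-2}$, such that $R_A(0)\ge1-\mu$ and

$$R_A(p)\to p+\mu\quad\text{as }B\to\infty,\quad\text{uniformly for }q\in[\mu,\ \mu/(1-\mu)].$$

Choose $s$ in the interior of this interval. Take $A$, the outsiders, and one flat device with $D=2$, $W=1/(2(1-s))$ and a prohibitive price $\kappa$. Poll $A$ with probability $1-s$ and the last device with probability $s$.

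In the limit $B\to\infty$, the function $R_k(p)-p$ is locally constant for $A$. For every other device it has a strict local maximum at the assigned probability. The probabilities sum to one, so this vector is a strict local maximizer of the limiting objective on $\mathcal P$. By uniform convergence, $\mathcal R$ has local maximizers converging to it.

Their reward tends to $1+O(\mu)+2/(D+1)$. Giving all polls to the outsiders earns at least $1-\mu+2D/(D+1)$ in the limit $n\to\infty$. Let $D\to\infty$ and $\mu\to0$. □

## 9 CONCLUSIONS

With memoryless energy, zero delay and full initial batteries, knowledge of the energy parameters does not improve the worst case of random polling. A vector that ignores them already attains $1-1/e$, while exact APPI can stop near $2/5$. Since exact APPI never lowers the reward, starting it from Algorithm 1 keeps the better guarantee and still adapts to the instance.

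For general energy, or for partly charged batteries at a fixed discount factor, the best constant is located only between $0.625$ and $1-1/e\approx0.632$. The results on APPI concern exact steps and do not cover the sampling error of its stochastic version. Periodic blind schedules fall outside Theorem 4 and might do better.

## A PROPERTIES OF THE FUNCTION $\omega$

As a function of $y$, each integrand of $S$ is convex where it is positive and stays at zero once it gets there. So $S$ is convex. Moreover $S(0)=3/8$, $S'(0)=-11/16$ and $0\le S\le3/8$. Hence $(3/8-S(y))/y$ is nonnegative and non-increasing, with limit $11/16$ at zero. The stated properties of $\omega$ follow.

The function $\psi(y)=1/(1-e^{-y})-1/y$ is the mean of the density on $[0,1]$ proportional to $e^{ys}$, so it is increasing. Thus

$$\psi(y)\le\psi(1)=c<\tfrac35\qquad(0<y\le1).\tag{21}$$

Inequality (8) is an equality at $y=0$. Let $y_0=\log(8/5)\in(0.47,\,0.471)$ and consider three ranges.

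- For $y\ge1$, the left side of (8) is at most $1/e<3/8$.
- For $0<y\le y_0$, one has $S(y)=e^{-y}-\frac58(1-e^{-y})/y$. Then (8) is equivalent to $\psi(y)\le3/5$.
- For $y_0\le y\le1$, one has $S(y)=(y_0-3/8)e^{-y}/y\le0.1\,e^{-y}/y$.

In the last range put $z=1-y\in[0,0.53]$. It suffices to show

$$1-z+\frac{0.1z}{1-z}\le\frac{3e}8e^{-z}.$$

Here $3e/8>1.019$, $e^{-z}\ge1-z+0.41z^2$ and $z/(1-z)\le z+2.13z^2$. The right side therefore exceeds the left by at least $0.019-0.119z+0.2z^2$. This quadratic has negative discriminant, so it is positive.

## B PROOF OF (18) AND (19)

Fix $D$ and abbreviate $L=L_D(\rho)$, $\Lambda=\gamma L$, $\sigma=\sigma_D\le1/D$ and $A=1-\rho^D=(1-\rho)L$. Note that $m_D\le\Lambda$ and $pDq^D\le1/e$. For $0\le w\le\Lambda$,

$$E_D^+\le\rho^D+w(p-\sigma)+w(p^*-p).\tag{22}$$

The identity $\gamma(p-\sigma)=1-\rho-1/L_D(\gamma)$ and the bound $L_D(\gamma)\le D$ give

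$$\rho^D+\Lambda(p-\sigma)=1-\frac L{L_D(\gamma)},\qquad\rho^D+m_D(p-\sigma)\le D\rho^{D-1}(1-\rho)\le A.\tag{23}$$

**Proof of (18).** Let $w_D=\min\{\Lambda,c/p\}$. By (15) and Lemma 3.ii, it suffices to show

$$E_D^-\le c+w_D(p^*-p),\qquad E_D^+\le cA+w_D(p^*-p).$$

The first holds because $q^D\gamma L_D(\gamma)\le w_D$ and $pw_D\le c$. By (22), the second follows from $\rho^D+w_D(p-\sigma)\le cA$.

With $c/p$ in place of $w_D$, this inequality is equivalent to $p\rho^D/\sigma\le1/e$. That holds because $p\rho^D/\sigma\le pDq^D$. This settles the cases $w_D=c/p$ and $p\ge\sigma$.

In the remaining case $w_D=\Lambda$ and $pD<1$. By (23) the left side is $1-L/L_D(\gamma)$, which is zero at $p=0$. For $p>0$, Chebyshev's sum inequality gives $L/L_D(\gamma)\ge L_D(q)/D$. With (21) and $q^D\le e^{-pD}$,

$$1-\frac L{L_D(\gamma)}\le1-\frac{1-q^D}{pD}\le(1-q^D)\,\psi(pD)\le cA.$$

**Proof of (19).** Suppose first that $p^*\ge p$. Then (22) and (23) give $E_D^+\le A+m_D(p^*-p)$, and $E_D^-\le1$. Lemma 3 and (15) yield $J^*\le R+g+2m(p^*-p)$.

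Now let $p^*<p$. By Lemma 2.i it suffices to show

$$E_D^-+2m_D(p-p^*)\le\tfrac32,\qquad E_D^++2m_D(p-p^*)\le\tfrac32A.$$

The first left side is at most $\max\{pDq^D,\,2pm_D\}$. For $D\ge2$, one has $pm_D\le D(1-\rho)\rho^{D-1}\le1/2$. For $D=1$, one has $pm_D\le p\le3/4$. This proves the first inequality.

For the second, if $2m_D\le\Lambda$, use (22) with $w=2m_D$. By (23), the left side is then at most $2D\rho^{D-1}(1-\rho)\le A$.

If $2m_D>\Lambda$, use $w=\Lambda$. Since $\gamma(p-p^*)\le1-\rho$, the left side is at most

$$1-L/D+(2D\rho^{D-1}-L)(1-\rho).$$

Finally,

$$1-\frac LD=(1-\rho)\sum_{i=0}^{D-1}\rho^i\Big(1-\frac{i+1}D\Big)\le(1-\rho)\Big(L-\frac{D\rho^{D-1}}2\Big).$$

The total is thus at most $\frac32D\rho^{D-1}(1-\rho)\le\frac32A$.

## C THE DEVICE OF THEOREM 4.iii

Let $B$ be even, $\gamma=1-B^{-2}$ and $u=\mathbb 1\{x=1\}$. The harvest is Bernoulli($\mu$). Independently, $C=B+1$ with probability $B^{-2}$, and $C=1$ otherwise. Let $d(\phi)=\mu B^2\,\mathbb 1\{\phi>B/2\}$.

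The expected penalty of an update is always at most $\mu$. It equals $\mu$ when $b<B/2$ and zero when $b>B/2$. Processing in every slot gives $R_A(0)\ge1-\mu$.

Now let $\mu\le q\le\mu/(1-\mu)$. A policy with discounted penalty $K$ earns $p+\langle a\rangle-K+O(B^{-2})$. For any function $\varphi\ge0$, telescoping gives

$$\langle\varphi(b_{t+1})-\varphi(b_t)\rangle\ge-2B^{-2}\max\varphi.\tag{24}$$

*Upper bound.* Given a policy, choose a level $l<B/2$ with $\langle\mathbb 1\{b=l\}\rangle\le2/B$, and take $\varphi(b)=(b-l)_+$. Its mean increment is at most $\mu-a_t$ above $l$, at most $\mu$ at $l$, and zero below $l$. By (24),

$$\langle a\,\mathbb 1\{b>l\}\rangle\le\mu\langle\mathbb 1\{b>l\}\rangle+O(1/B).$$

At levels $b\le l$, an update is possible with probability $q$ and contributes $1-\mu$ to $\langle a\rangle-K$. Since $(1-\mu)q\le\mu$, it follows that $\langle a\rangle-K\le\mu+O(1/B)$.

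*Lower bound.* When unpolled with $b>B/2$, process with probability $\mu/q$. Otherwise wait. This policy pays no penalty.

Take $\varphi(b)=(B-b)^2$. Above $B/2$, the variable $H-a$ has mean zero and square at most 1, and the large cost adds at most 1 to the mean increment of $\varphi$. That increment is therefore at most 2. At the other levels it is at most $-\mu B/2$. By (24), $\langle\mathbb 1\{b\le B/2\}\rangle\le8/(\mu B)$, so $\langle a\rangle\ge\mu-8/B$.

Hence $R_A(p)=p+\mu+O(1/B)$, uniformly on the stated interval and for any initial battery.
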